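\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\bE}{\bar E}
\newcommand{\bJ}{\bar J}
\newcommand{\bK}{\bar{\mathcal{K}}}
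\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\NA}{NA}
\numberwithin{equation}{section}

\begin{document}

\title{Robust Utility Maximization with Friction\\ for Objectives Unbounded from Above}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that concave maxmin problems in discrete time, over a nondominated set of priors, have maximizers when the objective is not bounded from above. In the existence theorem of Neufeld and \v{S}iki\'c, the constant upper bound can be replaced by a bound on the expected gains of nearly optimal strategies, and this bound may depend on the prior. If expectations are computed one period at a time, it suffices that no feasible strategy has expectation $+\infty$; under a mild qualification, we then characterize existence through a linearity condition. For utilities on the half-line, this extends Nutz's one-period theorem to any number of periods and to concave frictions. For utilities on the real line, it removes the admissibility proviso from a theorem of Carassus and Ferhoune.
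\end{abstract}

\section{Introduction}

An investor trades at the dates $0,\dots,T-1$, pays for her trades, and does not know which probability measure in a set $\fP$ governs the market. If she evaluates her terminal wealth $V(H)$ by a utility function $U$ and plans for the worst model, she faces the problem
\begin{equation}\label{eq:problem}
\sup_{H\in\cH}\,\inf_{P\in\fP}E^P[\Psi(H)]
\end{equation}
with the concave objective $\Psi=U\circ V$. When no measure dominates $\fP$, the usual compactness arguments are unavailable, and the existence of an optimal strategy is itself in question.

Neufeld and \v{S}iki\'c \cite{NS} proved existence in the framework of Bouchard and Nutz \cite{BN}. They assume a linearity condition on the horizon function of $\Psi$, which plays the role of absence of arbitrage, a uniform lower bound for $\Psi$ on a ball, and a constant upper bound for $\Psi$. The last assumption excludes logarithmic and positive power utilities. It cannot simply be deleted: Nutz \cite[Example~2.3]{Nutz} gave a market with finite value and no maximizer. In that market, however, some feasible strategy has expected utility $+\infty$ under one of the priors. Our aim is to show that little else can go wrong.

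We prove two theorems. Theorem~\ref{thm:A} concerns \eqref{eq:problem} as it stands and contains the main theorem of \cite{NS}. It replaces the upper bound by the requirement that, for each prior separately, $E^P[\Psi^+(H)]$ stays bounded over nearly optimal $H$. Theorem~\ref{thm:B} needs neither uniformity in $H$ nor an interior point. It is stated for the iterated expectation, which agrees with the ordinary one whenever the latter is well defined. Its main hypothesis is that no feasible strategy has expectation $+\infty$. Its conclusion is that a certain cone is linear if and only if maximizers exist and every half-line of maximizers extends to a line. In both theorems, finiteness of the value is part of the conclusion.

The closest results for unbounded utilities concern frictionless markets with convex sets of one-step priors. For $U$ on the half-line, Nutz \cite[Theorem~2.2]{Nutz} proved existence in one period if $E^P[U^+(V(H))]<\infty$ for each $P$ and each admissible $H$, and pointed out the difficulty of finding a satisfactory condition for several periods. Blanchard and Carassus \cite[Theorem~1.11]{BC} treated several periods assuming that these expectations are bounded uniformly in $P$ and $H$. Corollary~\ref{cor:half} shows that the one-period condition suffices for every horizon, also with frictions. For $U$ on the real line, Carassus and Ferhoune \cite[Theorem~1]{CF} constructed a strategy that is optimal \emph{provided} it is admissible, and verified admissibility for a subclass of utilities under further integrability conditions. Corollary~\ref{cor:line} shows that an admissible maximizer always exists under the hypotheses of their Theorem~1, and again allows frictions.

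Other extensions go in directions that we do not pursue. Nonconcave objectives are treated in \cite{NS2} for discrete strategies and in \cite{CF2} under projective determinacy. Sets of priors without product structure are treated in \cite{BCK} using medial limits, and \cite{RM} describes uncertainty by a set of price processes. For a single prior, unbounded utilities go back to R\'asonyi and Stettner \cite{RS05,RS06}, and the linearity condition appears in \cite{PP12}. In \cite{Perkkio,PP22}, the bound on the objective is relaxed by means of a dual variable.

As in \cite{Evstigneev,PP12,NS}, we use dynamic programming and solve each step with \cite[Theorem~9.2]{Rock}. Without an upper bound, Fatou's lemma fails, and the value functions may be infinite or fail to be upper semicontinuous. Two devices address this. First, we run the recursion without taking closures, in a class of concave integrands that is stable under integration and maximization regardless of semicontinuity. Stability rests on the one-dimensional case of Klee's theorem \cite{Klee} on countable intersections of convex sets. Second, we work from a strategy that stays in the relative interior of the reachable positions, and take all limits along segments and rays issuing from it. These limits are monotone, so no domination is needed. No axioms beyond ZFC are used.

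Section~\ref{sec:problem} states the theorems. Section~\ref{sec:examples} applies them to utility maximization and gives counterexamples. Section~\ref{sec:one} contains the one-period arguments and Section~\ref{sec:multi} the dynamic programming. The measurability results are proved in the Appendix.

\paragraph{Notation.}
For $x=(x_0,\dots,x_{T-1})\in(\R^d)^T$ we write $x^t=(x_0,\dots,x_{t-1})$, and $|\cdot|$ is the maximum norm. We use the convention $\infty-\infty=-\infty$, in particular in $\int f=\int f^+-\int f^-$; this integral is monotone and superadditive. A function with values in $[-\infty,\infty]$ is concave if its hypograph is convex. We write $\dom f=\{f>-\infty\}$ and $\ri$ for the relative interior. ``Measurable'' means universally measurable, a property preserved by composition. A function $f$ is lower semianalytic if all sets $\{f<c\}$ are analytic; see \cite[Chapter~7]{BS}.

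\section{Optimization Problem}\label{sec:problem}

The framework is that of \cite{BN,NS}. Fix $T,d\in\N$ and a Polish space $\Omega_1$. Let $\cF_t$ be the universal $\sigma$-field on $\Omega^t:=\Omega_1^t$, and put $\Omega:=\Omega^T$. For $t<T$ and $\omega^t\in\Omega^t$ we are given a nonempty subset $\fP_t(\omega^t)$ of the space $\fM_1(\Omega_1)$ of probability measures, and the graph of $\fP_t$ is assumed to be analytic. No convexity is required. A \emph{kernel} at time $t$ is a measurable selector $P_t$ of $\fP_t$, and $\fP$ consists of all products $P=P_0\otimes\dots\otimes P_{T-1}$ of kernels. A set is polar if it is $P$-null for all $P\in\fP$, and ``q.s.'' means outside a polar set. The space $\cH$ of strategies consists of all $H=(H_0,\dots,H_{T-1})$ with $H_t\colon\Omega^t\to\R^d$ measurable.

We always make the following assumption.

\begin{assumption}\label{ass:standing}
The function $\Psi\colon\Omega\times\R^{dT}\to\R\cup\{-\infty\}$ has two properties.
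\begin{enumerate}
\item[(1)] Each $\Psi(\omega,\cdot)$ is concave, upper semicontinuous and not identically $-\infty$.
\item[(2)] $\Psi(\omega,x)=\inf_{\theta\in\Theta}b(\omega,\theta,x)$ for a Polish space $\Theta$ and a Borel function $b$, with values in $[-\infty,\infty]$, that is concave in $x$.
\end{enumerate}
\end{assumption}

\begin{remark}
Given (1), condition (2) holds if $\Psi$ is Borel. By Lemma~\ref{le:solid}, it also holds if $\Psi$ is lower semianalytic and each $\dom\Psi(\omega,\cdot)$ has an interior point, which is the case in \cite{NS}.
\end{remark}

The horizon function is $\Psi^\infty(\omega,u):=\inf_{s>0}\frac1s[\Psi(\omega,x+su)-\Psi(\omega,x)]$, for any $x\in\dom\Psi(\omega,\cdot)$. It does not depend on $x$, and it is concave and positively homogeneous in $u$ \cite[Theorem~8.5]{Rock}. Since $x$ can be chosen measurably in $\omega$ by Lemma~\ref{le:select}, $\Psi^\infty(G)$ is measurable for $G\in\cH$. The no-arbitrage condition of \cite{NS} reads
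\begin{equation}
\cK:=\{G\in\cH\mid\Psi^\infty(G)\ge0\text{ q.s.}\}\quad\text{is a linear space.}\tag{$\NA(\fP)$}
\end{equation}
Put $J(H):=\inf_{P\in\fP}E^P[\Psi(H)]$ and $v:=\sup_{H\in\cH}J(H)$.

\begin{theorem}\label{thm:A}
Let $\NA(\fP)$ and the following two conditions hold.
\begin{enumerate}
\item[(1)] There are $h\in\cH$, $\eps>0$ and a Borel function $Z\colon\Omega\to[0,\infty)$ with $\sup_{P\in\fP}E^P[Z]<\infty$ such that, q.s., $\Psi(h+x)\ge-Z$ for all $|x|\le\eps$.
\item[(2)] There is a real number $a<v$ such that
\begin{equation}\label{eq:gain}
\sup\{E^P[\Psi^+(H)]\mid H\in\cH,\ J(H)\ge a\}<\infty\qquad\text{for each }P\in\fP.
\end{equation}
\end{enumerate}
Then $v$ is finite and $J(\widehat H)=v$ for some $\widehat H\in\cH$.
\end{theorem}

The main theorem of \cite{NS} is the case where $h$ and $Z$ are constant and $\Psi$ is bounded from above.

For the second theorem we integrate one period at a time. For $P=P_0\otimes\dots\otimes P_{T-1}$ and measurable $X\colon\Omega\to[-\infty,\infty]$, define
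\[
\bE^P_T[X]:=X,\qquad \bE^P_t[X](\omega^t):=\int\bE^P_{t+1}[X](\omega^t,w)\,P_t(\omega^t;dw),\qquad \bE^P:=\bE^P_0 .
\]
Up to $P$-null sets, these depend neither on the version of $X$ nor on the kernels representing $P$. The following facts are obtained by induction on $t$ from the corresponding facts for a single integral.
\begin{enumerate}
\item[(E1)] $\bE^P_t$ is monotone, positively homogeneous and superadditive, and $\bE^P=\bE^P\circ\bE^P_t$. If $\bE^P[X]>-\infty$, then $\bE^P_t[X]>-\infty$ a.s.\ for all $t$.
\item[(E2)] If $X^+$ or $X^-$ is $P$-integrable, then $\bE^P[X]=E^P[X]$. Hence $E^P\le\bE^P$.
\item[(E3)] If $\bE^P[X]$ is finite, then each $\bE^P_t[X]$ is a.s.\ finite, and $\bE^P_t[cX+Y]=c\bE^P_t[X]+\bE^P_t[Y]$ a.s.\ for all $c\in\R$ and all $Y$. In particular, if $X_n\downarrow X_\infty$ and $\bE^P[X_1]$ is finite, then $\bE^P[X_n]\downarrow\bE^P[X_\infty]$.
\end{enumerate}
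We set
\begin{gather*}
\bJ(H):=\inf_{P\in\fP}\bE^P[\Psi(H)],\qquad
\bK:=\{G\in\cH\mid\bE^P[\Psi^\infty(G)]\ge0\text{ for all }P\in\fP\},\\
\cA:=\{H\mid\bJ(H)>-\infty\},\qquad
\cH_\Psi:=\{H\mid\Psi(H)>-\infty\text{ q.s.}\},\qquad
u^P:=\sup_{H\in\cH_\Psi}\bE^P[\Psi(H)].
\end{gather*}
Strategies in $\cA$ are called feasible. By (E1), $\cA\subseteq\cH_\Psi$, the function $\bJ$ is concave, and $\bK$ is a convex cone. We have $\cK\subseteq\bK$, with equality if $\Psi^\infty\le0$.

\begin{assumption}\label{ass:B}
\begin{enumerate}
\item[(1)] $\cA\neq\emptyset$, and $\bE^P[\Psi(H)]<\infty$ for each $H\in\cA$ and each $P\in\fP$.
\item[(2)] At least one of the following holds.
\begin{enumerate}
\item[(a)] For each $H\in\cH_\Psi$ there are $H^{(1)},\dots,H^{(k)}\in\cA$ such that, q.s., $H(\omega)$ lies in the affine hull of $H^{(1)}(\omega),\dots,H^{(k)}(\omega)$.
\item[(b)] Every measurable set that is null for all $P\in\fP$ with $u^P<\infty$ is polar.
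\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:B}
Under Assumption~\ref{ass:B}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\bK$ is a linear space.
\item[(ii)] $\bJ$ attains a finite maximum on $\cH$, and every half-line of maximizers is contained in a line of maximizers.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $J\le\bJ$, a maximizer $\widehat H$ of $\bJ$ solves \eqref{eq:problem} whenever $\Psi^+(\widehat H)$ is integrable under each prior. Assumption~\ref{ass:B}(2) is a qualification. Part (a) follows from condition (1) of Theorem~\ref{thm:A}, and part (b) holds if $\Psi$ is bounded from above. Thus Theorem~\ref{thm:B} also contains the main theorem of \cite{NS}. The qualification is used only in Proposition~\ref{pr:central}, and we do not know whether it can be dropped.
\end{remark}

Both theorems are proved in Section~\ref{sec:multi}.

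\section{Examples}\label{sec:examples}

Let the terminal wealth $V\colon\Omega\times\R^{dT}\to\R\cup\{-\infty\}$ be Borel, and concave and upper semicontinuous in $x$. Assume that $V(\cdot,0)\ge w_0$ for a constant $w_0$, and that
\begin{equation}\label{eq:NAV}
\{G\in\cH\mid V^\infty(G)\ge0\text{ q.s.}\}\quad\text{is a linear space.}
\end{equation}
This setting allows proportional transaction costs, convex trading costs and closed convex constraints. Without friction, \eqref{eq:NAV} is the no-arbitrage condition of \cite{BN}; see \cite{NS}.

Let $U\colon\Omega\times\R\to\R\cup\{-\infty\}$ be lower semianalytic. Assume that each $U(\omega,\cdot)$ is concave, nondecreasing, nonconstant, upper semicontinuous and finite at $w_0$. Put $U(-\infty):=-\infty$ and $\Psi(\omega,x):=U(\omega,V(\omega,x))$. By Lemma~\ref{le:solid}, $U$ is the infimum of an analytic family of affine functions, which are necessarily nondecreasing. Composing them with $V$ on $\dom V$ shows that Assumption~\ref{ass:standing} holds.

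If $V^\infty(u)\ge0$, then $\Psi^\infty(u)\ge0$. If $V^\infty(u)<0$, then $V(nu)$ tends to $-\infty$ at least linearly, so $\Psi^\infty(u)<0$. Thus $\cK$ is the space in \eqref{eq:NAV}. Moreover,
\begin{equation}\label{eq:cones}
\bK=\cK\qquad\text{if}\quad\lim_{y\to-\infty}\frac{U(y)}{|y|}=-\infty\ \text{ q.s.},\quad\text{or if}\quad\lim_{y\to\infty}\frac{U(y)}{y}=0\ \text{ q.s.}
\end{equation}
Indeed, in the first case the only negative value of $\Psi^\infty$ is $-\infty$. In the second case $\Psi^\infty\le0$, because $V(nu)$ grows at most linearly.

\begin{corollary}[Utility on the half-line]\label{cor:half}
Let $w_0>0$, let $U(y)=-\infty$ for $y<0$, and let $\sup_{P\in\fP}E^P[U^-(w_0/2)]<\infty$. Suppose that
\begin{equation}\label{eq:nutz}
E^P[U^+(V(H))]<\infty\quad\text{for each $P\in\fP$ and each $H\in\cH$ with $V(H)\ge0$ q.s.}
\end{equation}
Then the supremum in \eqref{eq:problem} is finite and attained.
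\end{corollary}

\begin{proof}
If $H\in\cH_\Psi$, then $V(H)\ge0$ and $V(H/2)\ge w_0/2$ q.s. Hence $0$ and $H/2$ are feasible, which gives Assumption~\ref{ass:B}(2a). By \eqref{eq:nutz} and (E2), Assumption~\ref{ass:B}(1) holds and $J=\bJ$. Now apply \eqref{eq:cones} and Theorem~\ref{thm:B}.
\end{proof}

\begin{remark}
For $T=1$ and no friction, \eqref{eq:nutz} is the condition of \cite[Theorem~2.2]{Nutz}. In \cite[Assumption~3.5]{BC}, the supremum of these expectations over $P$ and $H$ must be finite. To see the difference, let all measures in the sets $\fP_t(\omega^t)$ have finite support, as in a multinomial model with unknown and unbounded jump sizes. Then \eqref{eq:nutz} is automatic for every $U$, whereas the uniform bound can fail for every unbounded $U$.
\end{remark}

\begin{corollary}[Utility on the real line]\label{cor:line}
Let $U$ be finite, with $\sup_{P\in\fP}E^P[U^-(y)]<\infty$ for $y\in\{w_0,2w_0\}$. Suppose that
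\begin{equation}\label{eq:AE}
U(\lambda y)\le\lambda^\gamma(U(y)+C)\qquad\text{for all }\lambda\ge1,\ y\in\R,
\end{equation}
where $0<\gamma\neq1$ and $C\colon\Omega\to[0,\infty)$ is integrable under each prior. Then the supremum in \eqref{eq:problem} is finite and attained in each of the following cases.
\begin{enumerate}
\item[(i)] For each $P\in\fP$ there are $P'\in\fP$ and $c>0$ with $P\le cP'$ and $u^{P'}<\infty$.
\item[(ii)] Condition (1) of Theorem~\ref{thm:A} holds, and there is a real $a<J(0)$ such that $M_P:=\sup\{E^P[\Psi(H)]\mid J(H)\ge a\}<\infty$ for each $P\in\fP$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\kappa:=\frac34(\frac23)^\gamma\neq\frac12$ and $Y:=C+U^-(w_0)+U^-(2w_0)$. Concavity and \eqref{eq:AE} give
\[
U\big(\tfrac{y+w_0}2\big)\ge\tfrac34U\big(\tfrac23y\big)+\tfrac14U(2w_0)\ge\kappa U(y)-Y,
\]
and concavity alone gives the same bound with $\frac12$ in place of $\kappa$. Hence, for $H\in\cH_\Psi$,
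\begin{equation}\label{eq:gap}
\Psi(H/2)\ge\tfrac12\Psi(H)+\big((\kappa-\tfrac12)\Psi(H)\big)^+-Y\quad\text{q.s.}
\end{equation}

(i) Note that $0\in\cA$, and let $H\in\cA$. Applying $\bE^{P'}$ to \eqref{eq:gap} shows that $\Psi^+(H)$ or $\Psi^-(H)$ is $P'$-integrable. As $\bE^{P'}[\Psi(H)]$ is finite, (E2) gives $\Psi(H)\in L^1(P')\subseteq L^1(P)$. So $J=\bJ$, and parts (1) and (2b) of Assumption~\ref{ass:B} hold. Condition \eqref{eq:AE} implies the first limit in \eqref{eq:cones} if $\gamma>1$ and the second if $\gamma<1$. Theorem~\ref{thm:B} applies.

(ii) If $J(H)\ge a$, then $J(H/2)\ge a$. So $E^P[\Psi(H)]$ and $E^P[\Psi(H/2)]$ both lie in $[a,M_P]$. By \eqref{eq:gap}, one of $E^P[\Psi^\pm(H)]$ is bounded over such $H$, hence both are. Theorem~\ref{thm:A} applies.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem~1]{CF} fall under case (i), after changing $U$ on a polar set. Condition \eqref{eq:AE} is their asymptotic elasticity assumption. Their Assumptions 5 and 6 give $u^{P'}<\infty$ on a class of priors that contains $P'=\bigotimes_t\frac12(P_t+P^*_t)$ for a fixed $P^*$ and every $P\in\fP$ (see the proof of \cite[Lemma~1]{CF}), and $P\le2^TP'$. In case (ii), only strategies that perform well under all priors are tested, so individual priors may admit arbitrage.
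\end{remark}

The next three examples delimit the theorems. In each of them $d=1$, $\Psi$ is Borel, $\NA(\fP)$ holds, and condition (1) of Theorem~\ref{thm:A} holds with constant $h$ and $Z$.

\begin{example}
\emph{Infinite expectations must be excluded.} This is a reduced form of \cite[Example~2.3]{Nutz}. Let $T=1$, $\Omega=\{0,1,2,\dots\}$ and $\fP=\{\delta_0,\sum_{n\ge1}2^{-n}\delta_n\}$. For $x\in[0,1]$ put $\Psi(0,x)=1-x$ and $\Psi(n,x)=2^nx$, $n\geq1$; elsewhere put $\Psi=-\infty$. Then $J(0)=0$ and $J(x)=1-x$ on $(0,1]$, so there is no maximizer.
\end{example}

\begin{example}
\emph{Theorem~\ref{thm:B} fails for the ordinary expectation.} Let $T=2$, $\Omega_1=\mathbb Z$, and take the single prior $(\sum_{n\ge1}2^{-n}\delta_n)\otimes\frac12(\delta_{-1}+\delta_1)$. Put
\[
\Psi(\omega,x)=x_1\big(\operatorname{sgn}\omega_2+2^{-|\omega_1|}\big)\quad\text{if }|x_0|\le1,\ |x_1|\le2^{|\omega_1|},
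\]
and $\Psi=-\infty$ elsewhere. Then $\bJ(H)=E[2^{-\omega_1}H_1]$ on $\cH_\Psi$, with maximum $1$ attained only for $H_1=2^{\omega_1}$ a.s. For this choice $\Psi^-(H)$ is not integrable. Truncation shows that $v=1$, so $J$ has no maximizer. Consequently, in \eqref{eq:gain} one can neither replace $\Psi^+$ by $\Psi$ nor ask only that each expectation be finite.
\end{example}

\begin{example}
\emph{In Theorem~\ref{thm:B}, $\bK$ cannot be replaced by $\cK$.} Let $T=1$, take the uniform prior on $\Omega=\{-1,1\}$, and put $\Psi(\omega,x)=\omega x-e^{-x}$. Then $\cK=\{0\}$ and $\bK=[0,\infty)$, and $\bJ(x)=-e^{-x}$ has no maximizer. Compare \cite[Example~7.3]{RS05}.
\end{example}

\section{One-Period-Model}\label{sec:one}

\subsection{Setup}

One step of the recursion consists of an integration and a maximization. We record how two limits behave under these operations. For a concave $f\colon\R^N\to[-\infty,\infty]$ that is finite at $h$, put
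\begin{equation}\label{eq:LS}
L_hf(x):=f(h)+\inf_{\lambda\in\Q\cap(0,1)}\frac{f(h+\lambda(x-h))-f(h)}{\lambda},\qquad
S_hf(u):=\inf_{n\in\N}\frac{f(h+nu)-f(h)}{n}.
\end{equation}
The quotients are nonincreasing in $\lambda$ and $n$. Therefore
\[
L_hf(x)=\lim_{\lambda\uparrow1}f(h+\lambda(x-h)),\qquad S_hf(u)=\lim_{n\to\infty}\tfrac1nf(h+nu).
\]
Suppose in addition that $h\in\ri\dom f$. Then $f<\infty$ everywhere, and $L_hf$ is the upper semicontinuous hull $\cl f$ \cite[Theorems~7.2 and~7.5]{Rock}. On a ray from $h$, the functions $f$ and $\cl f$ differ in at most one point, so $S_hf=(\cl f)^\infty$.

From now on, $\Lambda$ stands for either $L$ or $S$.

\begin{lemma}\label{le:max}
Let $f$ be concave on $\R^m\times\R^d$, let $h=(h',h'')\in\ri\dom f$ with $f(h)<\infty$, and put $g(x):=\sup_yf(x,y)$. Then $K:=\{k\in\R^d\mid S_hf(0,k)\ge0\}$ is a closed convex cone. If $K=-K$, then $g<\infty$, and for each $x\in\R^m$ there is $y\in\R^d$ with $\Lambda_hf(x,y)\ge\Lambda_{h'}g(x)$.
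\end{lemma}

\begin{lemma}\label{le:int}
Let $p$ be a probability measure, let $\psi(w,x)$ be measurable in $w$ and concave in $x$, and put $F(x):=\int\psi(w,x)\,p(dw)$. Let $f\le F$ be concave, and let $h\in\ri\dom f$ satisfy $F(h)<\infty$. If $\Lambda_hf(x)>-\infty$, then $\Lambda_h\psi(\cdot,x)$ is $p$-integrable and
\[
\int\Lambda_h\psi(w,x)\,p(dw)\ge\Lambda_hf(x).
\]
\end{lemma}

\subsection{Proofs of the One-Period Results}

We use \cite[Theorem~9.2]{Rock} in the following form. Let $\varphi\colon\R^m\times\R^d\to\R\cup\{-\infty\}$ be concave, upper semicontinuous and not identically $-\infty$, and let $\{k\mid\varphi^\infty(0,k)\ge0\}$ be linear. Then $\rho(x):=\sup_y\varphi(x,y)$ is concave, upper semicontinuous and less than $+\infty$, the supremum is attained, and $\rho^\infty(x)=\sup_y\varphi^\infty(x,y)$.

\begin{proof}[Proof of Lemma~\ref{le:max}]
Take $\varphi:=\cl f$, so that $L_hf=\varphi$ and $S_hf=\varphi^\infty$. This gives the claim on $K$. If $K=-K$, then $g\le\rho<\infty$, and hence
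\[
L_{h'}g(x)\le\rho(x)=\sup_y\varphi(x,y),\qquad S_{h'}g(x)\le\rho^\infty(x)=\sup_y\varphi^\infty(x,y).
\]
Both suprema are attained, by the quoted theorem applied to $\varphi$ and to $\varphi^\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:int}]
The function $F$ is concave and exceeds $-\infty$ on $\dom f$. For each $y\in\dom f$, the point $h$ is a strict convex combination of $y$ and a point of $\dom f$. Thus $F(h)<\infty$ forces $F(y)<\infty$, and $\psi(\cdot,y)$ is integrable. If $\Lambda_hf(x)>-\infty$, then all points that enter \eqref{eq:LS} lie in $\dom f$. So the corresponding quotients of $\psi$ are integrable and nonincreasing. By monotone convergence, $\int\Lambda_h\psi(w,x)\,p(dw)=\Lambda_hF(x)<\infty$. The formulas for $\Lambda$ as a limit give $\Lambda_hF(x)\ge\Lambda_hf(x)$.
\end{proof}

\section{Multi-Period-Model}\label{sec:multi}

Put $\Psi_T:=\Psi$ and, for $t=T-1,\dots,0$,
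\begin{equation}\label{eq:DP}
\Phi_t(\omega^t,x^{t+1}):=\inf_{p\in\fP_t(\omega^t)}\int\Psi_{t+1}(\omega^t,w,x^{t+1})\,p(dw),\qquad
\Psi_t(\omega^t,x^t):=\sup_{y\in\R^d}\Phi_t(\omega^t,x^t,y).
\end{equation}
These functions may take both infinite values. The sets of reachable positions are $D_{-1}:=\R^0$ and
\[
D_t(\omega^t):=\{x^{t+1}\mid\Phi_s(\omega^s,x^{s+1})>-\infty\text{ for all }s\le t\}.
\]
Let $f_t$ equal $\Phi_t$ on $D_t$ and $-\infty$ elsewhere. Suppressing $\omega$, we have
\begin{equation}\label{eq:ft}
\dom f_t=D_t,\qquad\sup_yf_t(x^t,y)=\Psi_t(x^t)\quad\text{for }x^t\in D_{t-1}.
\end{equation}

The class $\cC$ consists of the integrands that have a representation as in Assumption~\ref{ass:standing}(2); see the Appendix for its definition and for the corresponding class of set-valued maps.

\begin{proposition}\label{pr:meas}
The functions $\Phi_t$, $\Psi_t$, $f_t$ and the set-valued maps $D_t$ are of class $\cC$. In particular, the functions are lower semianalytic and concave in $x$.
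\end{proposition}

\begin{definition}
\begin{enumerate}
\item[(1)] A strategy $H$ is \emph{regular} if $\bJ(H)>-\infty$ and $\bE^P[\Psi(H)]<\infty$ for all $P\in\fP$.
\item[(2)] A strategy $h$ is \emph{central} if $h^{t+1}\in\ri D_t$ q.s.\ for all $t<T$.
\item[(3)] A \emph{completion} of $h$ at time $t<T$ is a strategy $H$ with $H^{t+1}=h^{t+1}$ such that, q.s.\ for $t<s<T$, $\Psi_s(H^s)$ is finite and $\Phi_s(H^{s+1})\ge\Psi_s(H^s)-1$.
\item[(4)] A \emph{guarantee} for a measurable $X$ is an adapted $[-\infty,\infty]$-valued process $(m_t)_{t\le T}$ such that $m_0\in\R$, $m_T\le X$ q.s., and $m_t\le\bE^P_t[m_{t+1}]$ $P$-a.s.\ for all $t<T$ and $P\in\fP$.
\end{enumerate}
\end{definition}

A guarantee satisfies $-\infty<m_t\le\bE^P_t[X]$ $P$-a.s. By \eqref{eq:DP}, a completion $H$ of $h$ at time $t$ satisfies
\begin{equation}\label{eq:completion}
\bE^P_t[\Psi(H)]\ge\bE^P_t[\Psi_{t+1}(h^{t+1})]-T\ge\Phi_t(h^{t+1})-T\qquad P\text{-a.s., for all }P\in\fP.
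\end{equation}

The recursion bounds the performance of regular strategies from above.

\begin{proposition}\label{pr:upper}
Let $H$ be regular and $t<T$.
\begin{enumerate}
\item[(i)] $H^{t+1}\in D_t$ q.s.
\item[(ii)] $\bJ(H)\le\bE^P[\Phi_t(H^{t+1})]$ for all $P\in\fP$. In particular, $\bJ(H)\le\Psi_0$.
\item[(iii)] If $\eta$ is $\cF_t$-measurable and $\bE^P_t[\Psi(H)]\ge\eta$ $P$-a.s.\ for all $P\in\fP$, then $\Phi_t(H^{t+1})\ge\eta$ q.s.
\end{enumerate}
\end{proposition}

The next proposition is the main step toward both theorems.

\begin{proposition}\label{pr:core}
Let $h$ be central, and assume the following.
\begin{enumerate}
\item[(A)] Every completion of $h$ is regular.
\item[(B)] If $G\in\cH$ and $\Psi^\infty(G)$ has a guarantee with $m_0=0$, then $-G\in\bK$.
\end{enumerate}
Then $\Psi_0$ is finite, and there is $\widehat H\in\cH$ such that $\Psi(\widehat H)$ has a guarantee with $m_0=\Psi_0$.
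\end{proposition}

The last two propositions serve to verify its hypotheses.

\begin{proposition}\label{pr:central}
Under Assumption~\ref{ass:B}, $\cA$ contains a central strategy.
\end{proposition}

\begin{proposition}\label{pr:L1}
Let conditions (1) and (2) of Theorem~\ref{thm:A} hold. Then \eqref{eq:gain} holds for every real $a$. If $\Psi(H)$ has a guarantee $m$, then $\Psi(H)$ is integrable under each prior and $J(H)\ge m_0$.
\end{proposition}

\subsection{Proofs of Propositions \ref{pr:meas}--\ref{pr:L1}}

\begin{proof}[Proof of Proposition~\ref{pr:meas}]
Let $\Psi_{t+1}$ be of class $\cC$. By Lemma~\ref{le:stable}(ii), so is the integral in \eqref{eq:DP}, with parameter $(\omega^t,p)$. Rule (C2) of the Appendix then covers $\Phi_t$, and Lemma~\ref{le:stable}(i) covers $\Psi_t$. The set $D_t$ is a finite intersection of domains, and $f_t=\min\{\Phi_t,\iota_{D_t}\}$.
\end{proof}

Every selection of positions below is made from a set $C(\omega^t,\eta(\omega^t))$, where $C$ is of class $\cC$ and $\eta$ is a measurable vector of earlier positions and real thresholds. Lemma~\ref{le:select} and composition with $\eta$ then give $\cF_t$-measurable selectors. This applies in particular to $\{y\mid\Lambda_hf_t(x,y)\ge c\}$: by \eqref{eq:LS}, it is a countable intersection of superlevel sets, with $\eta=(h,x,c,f_t(h))$. Quantities that are defined only outside a measurable null set are put equal to $0$ on that set.

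\begin{proof}[Proof of Proposition~\ref{pr:upper}]
We use nearly worst kernels, as in \cite{Nutz,NS}. Put $X_t:=\Phi_t(H^{t+1})$. We show by backward induction that $X_t>-\infty$ q.s., and that for each $\eps>0$ there are kernels $Q_t,\dots,Q_{T-1}$ with
\begin{equation}\label{eq:worst}
\bE^Q_t[\Psi(H)]\le X_t+\eps\quad\text{q.s.}
\end{equation}
The left-hand side involves only these kernels. All three claims follow, because $P_0\otimes\dots\otimes P_{t-1}\otimes Q_t\otimes\dots\otimes Q_{T-1}\in\fP$ for every $P\in\fP$.

By the induction hypothesis, or trivially if $t=T-1$, there are kernels $Q_{t+1},\dots,Q_{T-1}$ with $W:=\bE^Q_{t+1}[\Psi(H)]\le\Psi_{t+1}(H^{t+1})+\eps$ q.s. The set
\[
\Big\{(\omega^t,x,c,p)\ \Big|\ c\in\R,\ p\in\fP_t(\omega^t),\ \int\Psi_{t+1}(\omega^t,w,x)\,p(dw)<c\Big\}
\]
is analytic. By the Jankov--von Neumann theorem \cite[Proposition~7.49]{BS}, one can select $p$ measurably on its projection $\{\Phi_t(\omega^t,x)<c\}$. Hence, for every $\cF_t$-measurable $c$ with $c>X_t$ on $\{c<\infty\}$, there is a kernel $Q^c_t$ with $\int W\,dQ^c_t\le c+\eps$ q.s.

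Let $N:=\{X_t=-\infty\}$. Take $c=X_t+\eps$ off $N$ and $c=0$ on $N$, and put $Y:=\int W\,dQ_t^c$. Since $H$ is regular, $\bE^P[Y]$ is finite for all $P\in\fP$, so $Y$ is q.s.\ finite. For $n\in\N$, change the kernel on $N$ only, using there the threshold $Y-n-\eps$. The new integral is at most $Y-n\one_N$ q.s. Therefore
\[
-\infty<\bJ(H)\le\bE^P[Y]-nP[N]\qquad\text{for all }n\in\N,\ P\in\fP.
\]
So $N$ is polar, and $Y\le X_t+2\eps$ q.s. As $\eps$ is arbitrary, this proves \eqref{eq:worst}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:core}]
The operations $L$ and $S$ are always based at the appropriate restriction of $h(\omega)$, which we omit from the notation. Consider the statements
\begin{enumerate}
\item[(I$_t$)] $\bE^P_t[\Psi_{t+1}(h^{t+1})]<\infty$ $P$-a.s.\ for all $P\in\fP$;
\item[(N$_t$)] $K_t:=\{k\in\R^d\mid Sf_t(0,k)\ge0\}$ satisfies $K_t=-K_t$ q.s.
\end{enumerate}
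Note that (I$_t$) makes $f_t(h^{t+1})$ q.s.\ finite, so that $K_t$ is defined.

\textsc{Step 1: Forward construction.} Assume (I$_s$) for $s\ge t$ and (N$_s$) for $s>t$. Let $G^{t+1}$ be adapted and let $m_t$ be real and $\cF_t$-measurable, with $\Lambda f_t(G^{t+1})\ge m_t$ q.s. We claim that $G$ and $m$ can be continued so that
\begin{equation}\label{eq:forward}
m_s\le\bE^P_s[m_{s+1}]\quad P\text{-a.s. for }t\le s<T,\ P\in\fP,\qquad m_T=\Lambda\Psi(G)\quad\text{q.s.}
\end{equation}
Suppose that $\Lambda f_s(G^{s+1})\ge m_s$ q.s., and put $m_{s+1}:=\Lambda\Psi_{s+1}(G^{s+1})$. By (I$_s$), Lemma~\ref{le:int} applies with $p=P_s(\omega^s)$ for $P$-a.e.\ $\omega^s$. It shows that $m_{s+1}$ is q.s.\ finite and gives the inequality in \eqref{eq:forward}. If $s+1<T$, note that all points entering the definition of $m_{s+1}$ lie in $D_s$. So by \eqref{eq:ft}, $m_{s+1}=\Lambda g(G^{s+1})$ for $g:=\sup_yf_{s+1}(\cdot,y)$. By (N$_{s+1}$) and Lemma~\ref{le:max}, we can select $G_{s+1}$ with $\Lambda f_{s+1}(G^{s+2})\ge m_{s+1}$ q.s. This proves the claim.

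By (I$_{T-1}$) and centrality, $\Psi(h)$ is q.s.\ finite. Thus, q.s., $S\Psi=\Psi^\infty$, and $L\Psi\le\Psi$ by upper semicontinuity.

We now prove (I$_t$) and (N$_t$) by backward induction. Assume both for all later times.

\textsc{Step 2: Proof of} (I$_t$). Let $t<s<T$ and let $H^s$ be adapted with $H^s\in D_{s-1}$ q.s. Then $\Psi_s(H^s)>-\infty$ q.s., since $\Phi_{s-1}(H^s)>-\infty$. Also $\Psi_s(H^s)<\infty$ q.s., by Lemma~\ref{le:max} and \eqref{eq:ft}. So we can select $H_s$ with $\Phi_s(H^{s+1})\ge\Psi_s(H^s)-1$ q.s., and then $H^{s+1}\in D_s$ q.s. Starting from $h^{t+1}$, this produces a completion $H$ of $h$ at time $t$. It is regular by (A). Now (E3) and \eqref{eq:completion} give (I$_t$).

\textsc{Step 3: Proof of} (N$_t$). The cone $K_t$ is q.s.\ closed and has a dense sequence of measurable selectors. So it suffices to show that $-k\in K_t$ q.s.\ for each measurable selector $k$.

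Apply Step 1 with $\Lambda=S$, $G^{t+1}=(0,\dots,0,k)$ and $m_0=\dots=m_t=0$. We obtain $G\in\cH$ and a guarantee $m$ for $X:=\Psi^\infty(G)$. Put $X':=\Psi^\infty(-G)$, so that $X+X'\le0$. For $P\in\fP$ we have $\bE^P[X]\ge0$, and $\bE^P[X']\ge0$ by (B). On the other hand,
\[
\bE^P[X]+\bE^P[X']\le E^P[X+X']\le0 .
\]
Hence $\bE^P[X]=0$ and $X'=-X$ $P$-a.s. Since $\bE^P_t[X]\ge m_t=0$, it follows that $\bE^P_t[X]=0$ $P$-a.s.

Let $H$ be the completion from Step 2 and let $n\in\N$. The inequalities $\Psi(H-nG)\ge\Psi(H)+nX'$ and $\Psi(H)\ge\Psi(H-nG)+nX$ show that $\Psi(H-nG)=\Psi(H)-nX$ q.s. By (E3) and \eqref{eq:completion}, $H-nG$ is regular and
\[
\bE^P_t[\Psi(H-nG)]=\bE^P_t[\Psi(H)]\ge\Phi_t(h^{t+1})-T\qquad P\text{-a.s., for all }P\in\fP.
\]
Proposition~\ref{pr:upper}(i) and (iii) give $f_t(h^t,h_t-nk)\ge f_t(h^{t+1})-T$ q.s. Dividing by $n$ and letting $n\to\infty$, we get $Sf_t(0,-k)\ge0$ q.s. The induction is complete.

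\textsc{Step 4: The maximizer.} By Lemma~\ref{le:max} with $f=f_0$ and first factor $\R^0$, the number $\Psi_0$ is finite and there is $\widehat H_0$ with $Lf_0(\widehat H_0)\ge\Psi_0$. Apply Step 1 with $\Lambda=L$, $t=0$ and $m_0=\Psi_0$. This yields $\widehat H$ and a guarantee for $\Psi(\widehat H)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:central}]
All feasible strategies are regular, so $\Psi_0>-\infty$ by Proposition~\ref{pr:upper}.

\textsc{Step 1: Central strategies exist.} Let $1\le t<T$, and let $(\xi_j)$ be a dense sequence of measurable selectors of $D_{t-1}$. Where $D_{t-1}\ne\emptyset$, we have $\Phi_{t-1}(\xi_j)>-\infty$, and hence $\Psi_t(\xi_j)>-\infty$ q.s. So the convex set $D_{t-1}\cap\dom\Psi_t$, which is the projection of $D_t$, is q.s.\ dense in $D_{t-1}$ and has the same relative interior. By \eqref{eq:ri} in the Appendix, q.s.,
\begin{equation}\label{eq:central}
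x\in\ri D_{t-1}\quad\Longrightarrow\quad\emptyset\neq\{x\}\times\ri\dom\Phi_t(x,\cdot)\subseteq\ri D_t .
\end{equation}
This also holds for $t=0$. Selecting $H_t\in\ri\dom\Phi_t(H^t,\cdot)$ successively gives a central strategy $H$. It lies in $\cH_\Psi$ because $\Phi_{T-1}(H)>-\infty$ q.s.

\textsc{Step 2: The case} (2a). Take $H^{(1)},\dots,H^{(k)}\in\cA$ for this $H$, and let $h\in\cA$ be their average. By Proposition~\ref{pr:upper}(i), their restrictions lie q.s.\ in $D_t$. Fix $\omega$ outside the exceptional sets and suppose that $h^{t+1}\notin\ri D_t$. Then some linear function that is not constant on $D_t$ attains its maximum over $D_t$ at $h^{t+1}$. It must take the same value at the restrictions of all $H^{(i)}$, and therefore at $H^{t+1}$. This contradicts $H^{t+1}\in\ri D_t$. So $h$ is central.

\textsc{Step 3: The case} (2b). We construct a central $h$ such that, q.s.\ for all $t<T$,
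\begin{equation}\label{eq:near}
\Psi_t(h^t)\in\R,\qquad\Phi_t(h^{t+1})\ge\Psi_t(h^t)-1 .
\end{equation}
Then $\bJ(h)\ge\Psi_0-T$, so $h\in\cA$. Suppose that $h^t$ has been constructed. We first show that $N:=\{\Psi_t(h^t)=\infty\}$ is polar. Fix $P\in\fP$ with $u^P<\infty$.

We use the following truncation. If $H^{s+1}$ is adapted and $c_s$ is real and $\cF_s$-measurable with $c_s<\Phi_s(H^{s+1})$ $P$-a.s., then there is a real $\cF_{s+1}$-measurable $c_{s+1}$ with
\[
c_{s+1}<\Psi_{s+1}(H^{s+1})\quad\text{and}\quad\bE^P_s[c_{s+1}]\ge c_s\qquad P\text{-a.s.}
\]
Indeed, by monotone convergence one can take $c_{s+1}=\min\{\Psi_{s+1}(H^{s+1}),\nu\}-1/\nu$, where $\nu(\omega^s)$ is the least integer for which the second inequality holds.

Let $c_t$ be real and $\cF_t$-measurable with $c_t<\Psi_t(h^t)$ $P$-a.s. Start from $H^t=h^t$. For $s=t,\dots,T-1$, select $H_s$ so that $\Phi_s(H^{s+1})$ exceeds $-\infty$ q.s.\ and exceeds $c_s$ $P$-a.s., and obtain $c_{s+1}$ by truncation. The resulting $H$ lies in $\cH_\Psi$, so
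\[
\bE^P[c_t]\le\bE^P[\Psi(H)]\le u^P .
\]
There is such a $c_t$ with $\bE^P[c_t]>-\infty$. This is clear for $t=0$. For $t\ge1$, apply the truncation to $c_{t-1}=\Psi_{t-1}(h^{t-1})-2$, which satisfies $\bE^P[c_{t-1}]\ge\Psi_0-T-2$ by \eqref{eq:near} at earlier times. We may replace $c_t$ by $c_t+n\one_N$ for any $n$, so $P[N]=0$. By (2b), $N$ is polar.

Now select $y'$ with $\Phi_t(h^t,y')\ge\Psi_t(h^t)-\frac12$, and $y''\in\ri\dom\Phi_t(h^t,\cdot)$. Put $h_t:=(1-\frac1j)y'+\frac1jy''$, where $j(\omega^t)$ is the least integer for which \eqref{eq:near} holds; it exists by concavity. Then $h_t\in\ri\dom\Phi_t(h^t,\cdot)$, and \eqref{eq:central} gives $h^{t+1}\in\ri D_t$ q.s.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:L1}]
\textsc{Step 1: All levels.} Choose $H^*$ with $J(H^*)>a$. Given $a'\in\R$, choose $\lambda\in(0,1)$ with $(1-\lambda)J(H^*)+\lambda a'\ge a$. If $J(H)\ge a'$, then $H':=(1-\lambda)H^*+\lambda H$ satisfies $J(H')\ge a$ and $\lambda\Psi^+(H)\le\Psi^+(H')+\Psi^-(H^*)$. So \eqref{eq:gain} holds for $a'$.

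\textsc{Step 2: A guarantee near $h$.} Let $z_T:=-Z$ and $z_t(\omega^t):=\inf_{p\in\fP_t(\omega^t)}\int z_{t+1}(\omega^t,w)\,p(dw)$. This is the recursion \eqref{eq:DP} for the integrand $-Z$. By Propositions~\ref{pr:meas} and~\ref{pr:upper}(ii) for that integrand, $z$ is adapted and $z_0$ is finite. Hence $z\le0$ is a guarantee for $\Psi(H)$ whenever $|H-h|\le\eps$.

\textsc{Step 3: Induction.} Call $H$ \emph{good} if $\Psi^+(H)$ is integrable under each prior. If $H$ is good and $\Psi(H)$ has a guarantee $m$, then (E2) shows that $\Psi(H)$ is integrable and $J(H)\ge m_0$. We prove the following by backward induction on $t$; the case $t=0$ is the proposition.
\begin{quote}
If $\Psi(H)$ has a guarantee $m$ and $H^t-h^t$ is bounded, then $H$ is good.
\end{quote}
We may assume that $|H^t-h^t|\le\eps$. Indeed, for small $\lambda>0$ the strategy $H':=(1-\lambda)h+\lambda H$ has this property, $\Psi(H')$ has the guarantee $(1-\lambda)z+\lambda m$, and $\lambda\Psi^+(H)\le\Psi^+(H')+Z$. For $t=T$ we then have $J(H)>-\infty$, so $H$ is good by Step 1.

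Let $t<T$. For $B\in\cF_t$, let $H[B]$ be the strategy that equals $H$ on $B$ and $(H^t,h_t,\dots,h_{T-1})$ off $B$. The strategy $H[\emptyset]$ is good by the case $t=T$. The variables $m_s\one_B+z_s\one_{B^c}$, $s>t$, extend to a guarantee for $\Psi(H[B])$ in two situations:
\begin{enumerate}
\item[($\alpha$)] if $B\subseteq\{m_t\ge z_t-n\}$ for some $n\ge0$, by taking $z_s-n$ for $s\le t$;
\item[($\beta$)] if $B\supseteq A:=\{m_t\ge z_t\}$, by taking $m_s$ for $s\le t$.
\end{enumerate}
The sets $B_n:=\{|H_t-h_t|\le n,\ m_t\ge z_t-n\}$ increase to $\Omega^t$ up to a polar set. By ($\alpha$) and the induction hypothesis, $H[B_n]$ and $H[A\cap B_n]$ are good, and $J(H[A\cap B_n])\ge z_0$ for all $n$. Step 1 and monotone convergence show that $\Psi^+(H)\one_A$ is integrable under each prior. Since $H[B_n]$ and $H[\emptyset]$ are good, so is $H[A\cup B_n]$. By ($\beta$), $J(H[A\cup B_n])\ge m_0$ for all $n$. A second use of Step 1 and monotone convergence shows that $H$ is good.
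\end{proof}

\subsection{Proofs of Theorems \ref{thm:A} and \ref{thm:B}}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By Proposition~\ref{pr:L1}, every $H$ with $J(H)>-\infty$ is regular. So $v\le\Psi_0$ by Proposition~\ref{pr:upper}(ii). The strategies $h$ and $h\pm\eps e_i$, where $e_i$ are the unit vectors of $\R^{dT}$, are regular. By Proposition~\ref{pr:upper}(i), $h^{t+1}$ is q.s.\ an interior point of $D_t$, so $h$ is central. Let $z$ be the process from the preceding proof. Proposition~\ref{pr:upper}(iii) gives $\Phi_t(h^{t+1})\ge z_t$ q.s.

To check (A), let $H$ be a completion of $h$ at time $t$. The process equal to $z_s-T$ for $s\le t$ and to $\Psi_s(H^s)-(T-s)$ for $s>t$ is a guarantee for $\Psi(H)$. So $H$ is regular by Proposition~\ref{pr:L1}.

To check (B), let $m$ be a guarantee for $X:=\Psi^\infty(G)$ with $m_0=0$. Since $\Psi(h+nG)\ge-Z+nX$, the process $z+nm$ is a guarantee for $\Psi(h+nG)$. Proposition~\ref{pr:L1} gives $J(h+nG)\ge z_0$ for all $n$, and then
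\[
\sup_n\,nE^P[X^+]\le\sup_nE^P[\Psi^+(h+nG)]+E^P[Z]<\infty\qquad\text{for each }P\in\fP.
\]
Thus $X\le0$ q.s. As $\bE^P[X]\ge0$ for all $P$, we get $X=0$ q.s. So $G\in\cK$, and $\NA(\fP)$ gives $-G\in\cK\subseteq\bK$.

By Propositions~\ref{pr:core} and~\ref{pr:L1}, $\Psi_0$ is finite and there is $\widehat H$ with $J(\widehat H)\ge\Psi_0\ge v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
We first show that, for $H\in\cA$ and $G\in\cH$,
\begin{equation}\label{eq:ray}
G\in\bK\quad\Longleftrightarrow\quad\bJ(H+sG)\ge\bJ(H)\ \text{ for all }s\ge0 .
\end{equation}
The forward implication follows from $\Psi(H+sG)\ge\Psi(H)+s\Psi^\infty(G)$ and (E1). Conversely, the right-hand side makes all $H+nG$ feasible, hence regular. The quotients $\frac1n[\Psi(H+nG)-\Psi(H)]$ decrease to $\Psi^\infty(G)$, so (E3) gives
\[
\bE^P[\Psi^\infty(G)]\ge\lim_{n\to\infty}\tfrac1n\big(\bJ(H)-\bE^P[\Psi(H)]\big)=0 .
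\]
By \eqref{eq:ray}, the half-lines of maximizers issuing from a maximizer are exactly those with direction in $\bK$. Hence (ii) implies (i), and it remains to prove existence under (i).

Let $h\in\cA$ be central, as provided by Proposition~\ref{pr:central}. If $H$ is a completion of $h$, then \eqref{eq:completion} and Proposition~\ref{pr:upper}(ii) give $\bJ(H)\ge\bJ(h)-T$. So $H$ is feasible, hence regular, and (A) holds. Any $G$ as in (B) lies in $\bK$, so (B) follows from (i). Proposition~\ref{pr:core} yields $\widehat H$ with $\bJ(\widehat H)\ge\Psi_0\in\R$. By Proposition~\ref{pr:upper}(ii), $\bJ\le\Psi_0$ on $\cA$, so $\widehat H$ is a maximizer.
\end{proof}

\appendix
\section{Appendix}

Let $Y$ be a Polish space and $n\ge0$. A function $f\colon Y\times\R^n\to[-\infty,\infty]$ is \emph{of class $\cC$} if
\[
f(y,x)=\inf_{\theta\in\Theta}b(y,\theta,x)
\]
for a nonempty Polish space $\Theta$ and a Borel function $b$ that is concave in $x$. Such an $f$ is concave in $x$. It is lower semianalytic, since $\{f<c\}$ is the projection of $\{b<c\}$. The class is stable under the following operations.
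\begin{enumerate}
\item[(C1)] Taking countable infima; substituting a Borel map for $y$; substituting for $x$, or adding, an affine function of $x$ with finite Borel coefficients.
\item[(C2)] Passing from $f(y,y',x)$ to $\inf\{f(y,y',x)\mid(y,y')\in A\}$, where $A$ is analytic.
\end{enumerate}
Rule (C1) is immediate. For (C2), write $A$ as the projection of a Borel set of triples $(y,y',\sigma)$, add $(y',\sigma)$ to the parameter $\theta$, and put $b=+\infty$ off that set.

\begin{lemma}\label{le:stable}
\begin{enumerate}
\item[(i)] If $f(y,x,r)$ is of class $\cC$ on $Y\times\R^{n+m}$, then $\sup_{r\in\R^m}f(y,x,r)$ is of class $\cC$ on $Y\times\R^n$.
\item[(ii)] If $W$ is Polish and $f(y,w,x)$ is of class $\cC$ on $(Y\times W)\times\R^n$, then $\int f(y,w,x)\,p(dw)$ is of class $\cC$ on $(Y\times\fM_1(W))\times\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b$ represent $f$. For $\vartheta=(\theta_k)\in\Theta^\N$, let $b'$ be the infimum of $b$ over the parameters $\theta_k$. Then $b'$ is Borel and concave, and it also represents $f$.

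(i) By iteration we may take $m=1$. The function $\beta(y,\vartheta,x):=\sup_rb'(y,\vartheta,x,r)$ is concave in $x$. The set $\{\beta>c\}$ is the projection of the Borel set $\{b'>c\}$, whose sections in $r$ are intervals. By the Arsenin--Kunugui theorem \cite[Theorem~18.18]{Kechris}, a Borel set with $\sigma$-compact sections has a Borel projection. So $\beta$ is Borel. Clearly $\inf_\vartheta\beta\ge\sup_rf$.

For the reverse inequality, fix $(y,x)$ and a real $c>\sup_rf(y,x,r)$. The intervals $I_\theta:=\{r\mid b(y,\theta,x,r)\ge c\}$ have empty intersection. The intersection $I$ of their closures has at most one point, since an interior point of $I$ would lie in every $I_\theta$. By Lindel\"of's theorem, countably many of the closures already have intersection $I$. If $I$ is a point, add one $I_\theta$ that misses it. We obtain $\vartheta$ with $\bigcap_kI_{\theta_k}=\emptyset$, and thus $\beta(y,\vartheta,x)\le c$.

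(ii) For $q\in\fM_1(W\times\Theta^\N)$, put $\beta(y,p,q,x):=\int b'(y,w,\vartheta,x)\,q(dw,d\vartheta)$ if the first marginal of $q$ is $p$, and $\beta:=+\infty$ otherwise. Then $\beta$ is Borel, concave in $x$, and at least $\int f\,dp$. Fix $(y,p,x)$. By the selection theorem for nearly minimizing points \cite[Proposition~7.50]{BS}, there are measurable $\theta_k\colon W\to\Theta$ with $b(y,w,\theta_k(w),x)\to f(y,w,x)$ for every $w$. If $q$ is the image of $p$ under $w\mapsto(w,(\theta_k(w))_k)$, then $\beta(y,p,q,x)=\int f\,dp$.
\end{proof}

For a set-valued map $C\colon Y\rightrightarrows\R^n$, let $\iota_C(y,x)$ equal $+\infty$ if $x\in C(y)$ and $-\infty$ otherwise. We say that $C$ is of class $\cC$ if $\iota_C$ is. These maps are stable under countable intersections and sections by (C1), and under coordinate projections by Lemma~\ref{le:stable}(i). If $f$ is of class $\cC$, then so is $\{f\ge0\}=\bigcap_\theta\{b(\cdot,\theta,\cdot)\ge0\}$. Consequently, the superlevel sets of $f$, its hypograph and its domain are of class $\cC$.

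We recall from \cite[Theorem~6.8]{Rock} that, for a convex set $C$ in a product of Euclidean spaces with first projection $C'$,
\begin{equation}\label{eq:ri}
(x,r)\in\ri C\quad\Longleftrightarrow\quad x\in\ri C'\ \text{ and }\ r\in\ri\{r'\mid(x,r')\in C\}.
\end{equation}

\begin{lemma}\label{le:select}
Let $C$ be of class $\cC$. Then $\{C\neq\emptyset\}$ is measurable, and there are measurable $\xi_j\colon Y\to\R^n$, $j\ge0$, such that, whenever $C(y)\neq\emptyset$, we have $\xi_0(y)\in\ri C(y)$ and $\{\xi_j(y)\mid j\ge0\}$ is a dense subset of $C(y)$.
\end{lemma}

\begin{proof}
The first claim holds because $\sup_x\iota_C$ is lower semianalytic. We construct $\xi_0$ by induction on $n$, the case $n=0$ being trivial. Let $\xi'$ select from the relative interior of the projection of $C$ to $\R^{n-1}$. The interval $\{r\mid(x,r)\in C(y)\}$ has the endpoints
\[
r_\pm(y,x)=\pm\sup_r\min\{\pm r,\iota_C(y,x,r)\},
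\]
which are measurable by Lemma~\ref{le:stable}(i). If the interval is nonempty, then $\rho:=\tan(\frac12\arctan r_-+\frac12\arctan r_+)$ lies in its relative interior. By \eqref{eq:ri}, we can take $\xi_0(y):=(\xi'(y),\rho(y,\xi'(y)))$. For the other $\xi_j$, apply this construction to the intersections of $C$ with the balls of rational center and radius, and use $\xi_0$ where such an intersection is empty.
\end{proof}

\begin{lemma}\label{le:solid}
Let $f\colon Y\times\R^n\to\R\cup\{-\infty\}$ be lower semianalytic. Suppose that each $f(y,\cdot)$ is concave and upper semicontinuous, and that its domain has an interior point. Then
\[
A:=\{(y,\alpha,\beta)\mid f(y,x)\le\alpha\cdot x+\beta\text{ for all }x\in\R^n\}
\]
is analytic, and $f(y,x)=\inf\{\alpha\cdot x+\beta\mid(y,\alpha,\beta)\in A\}$. In particular, $f$ is of class $\cC$.
\end{lemma}

\begin{proof}
If the inequality holds for all $x\in\Q^n$, it holds on the interior of the domain by continuity. It then holds on the whole domain, by concavity along segments from an interior point. Therefore
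\[
A=\bigcap_{x\in\Q^n}\bigcap_{c\in\Q}\big(\{c\le\alpha\cdot x+\beta\}\cup\{f(y,x)<c\}\big),
\]
which is analytic. The formula for $f$ is \cite[Theorem~12.1]{Rock}, and (C2) gives the last claim.
\end{proof}

\end{document}
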